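# The price of strong convexity in high dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators that make the LASSO strongly convex by replacing the sample covariance with a matrix $S\succeq\mu I$. For $s$-sparse signals of norm at most $R$, with $s\ge\log p$, the best possible error has order $(\sigma+\mu R)\sqrt{s\log p/n}$. The lower bound allows every matrix $S$ computed from the design and every sign-invariant convex penalty. We then require $S$ to be computed in polynomial time, for designs whose covariance has $b$ non-zero entries per row. Under the planted clique hypothesis, a further error $\mu R\min\{s,b\}/\sqrt n$ is unavoidable up to a factor $n^{o(1)}$, and covariance thresholding attains it. In particular, the rate of Li, Kyrillidis, Liu and Caramanis can be improved by a factor $\sqrt s$ and no more. When $b\ge s$, no polynomial improvement is possible in polynomial time.

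## 1 Introduction

When $p>n$, the Hessian of the least squares loss is singular. A common remedy is to substitute a positive definite matrix for it, as in the elastic net [ZH05], covariance-regularized regression [WT09] and the covariance-thresholded LASSO [JD11].

Li, Kyrillidis, Liu and Caramanis [LKLC18] base their high dimensional inference procedure on this substitution. They soft-threshold the sample covariance, so that stochastic proximal methods converge linearly to the exact minimizer. For an $s$-sparse $\theta^\star$ with $\|\theta^\star\|_2\le R$, their Theorem 2 gives
$$\|\widehat\theta-\theta^\star\|_2+\frac{\|\widehat\theta-\theta^\star\|_1}{\sqrt s}\ \lesssim\ (\sigma\sqrt s+Rs)\sqrt{\frac{\log p}{n}}.\tag{1}$$
The ordinary LASSO has no term in $R$, and the authors note that (1) misses the minimax rate. We determine how much of this loss is forced by strong convexity.

We prove three results, and compare them with earlier work in Section 4.

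- **A statistical lower bound.** Curvature $\mu$ costs as much as additional noise of standard deviation $\mu R$. This holds for every design with bounded sparse eigenvalues (Theorem 1).
- **Matching estimators.** The term $Rs$ in (1) can be reduced to $\mu R\sqrt s$. In polynomial time it can be reduced to $\mu R(\sqrt s+\min\{s,b\})$, where $b$ is the row sparsity of the design covariance (Theorem 2).
- **A computational lower bound.** The term $\min\{s,b\}$ is necessary in polynomial time, unless planted cliques can be detected (Theorem 3). Thus finding an optimal strongly convex substitute for the LASSO is hard, although solving the LASSO is easy.

## 2 Strongly convex high dimensional linear regression

We observe $y=X\theta^\star+\epsilon$, with $X\in\mathbb R^{n\times p}$ and $\epsilon\sim\mathcal N(0,\sigma^2I)$. Write
$$\widehat\Sigma=X^\top X/n,\qquad z=X^\top y/n,\qquad \xi=X^\top\epsilon/n.$$
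Throughout, $p\ge2n$, $2\le s\le\sqrt p$, and $p$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants.

A **$\mu$-surrogate** is an estimator
$$\widehat\theta=\arg\min_\theta\ \tfrac12\theta^\top S\theta-\langle z,\theta\rangle+h(\theta)\tag{2}$$
under the following assumptions.

- *Assumptions on $\theta^\star$:* it lies in $\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_2\le R\}$.
- *Assumptions on $S$:* it is any symmetric matrix $S\succeq\mu I$ that depends on $X$ but not on $y$. (Otherwise one could solve the LASSO first and build $S$ around its solution.)
- *Assumptions on $h$:* one of the following holds.
  - **(a)** $h$ is proper, closed, convex and invariant under sign changes of individual coordinates. It may depend on $X$ but not on $y$.
  - **(b)** $h=\lambda\|\cdot\|_1$, where $\lambda\ge0$ may depend on $X$, $y$ and even $\theta^\star$.

Both $S$ and $h$ may use $s,R,\sigma$ and internal randomness. Type (a) includes weighted, grouped and sorted $\ell_1$ penalties. Type (b) includes cross-validation and oracle tuning.

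The error is measured in the norm that appears in (1),
$$\|v\|_*=\|v\|_2+\|v\|_1/\sqrt s.$$
For $r>0$, an estimator is **$r$-accurate at $X$** if $\mathbb P_\epsilon(\|\widehat\theta-\theta^\star\|_*\le r)\ge3/4$ for every $\theta^\star\in\Theta$.

For a vector, $\|w\|_{(s)}$ is the Euclidean norm of its $s$ largest entries in modulus. For a matrix, $\|B\|_{(s)}$ is the maximum of $v^\top Bu$ over $s$-sparse unit vectors $u,v$.

**Point estimate.** The first theorem needs no distributional assumption on the design.

**Theorem 1.** *Let $\|\widehat\Sigma\|_{(s)}\le3$ and $0<\mu\le1$. If a $\mu$-surrogate is $r$-accurate at $X$, then*
$$r\ \ge\ c\min\Big\{R,\ \sigma\sqrt{\tfrac{s\log p}{n}}\Big\}+c\,\mu R\min\Big\{1,\ \sqrt{\tfrac{s\min\{s,\log p\}}{n}}\Big\}.$$

For the upper bounds, let $0<\mu\le1/4$ and take
$$S=(1-4\mu)\widehat\Sigma+4\mu\widetilde\Sigma,\qquad \widetilde\Sigma\succeq I/4.\tag{3}$$
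Let $\widehat S$ be the matrix of [LKLC18], obtained by soft-thresholding each entry of $\widehat\Sigma$ at $\omega=C\sqrt{\log p/n}$.

**Theorem 2.** *Let the rows of $X$ be i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[1/2,2]$. Let $n\ge Cs\log p$. For a suitable deterministic $\lambda$, the estimator (2)–(3) with $h=\lambda\|\cdot\|_1$ satisfies the following with probability at least $1-p^{-4}$, simultaneously for all $\theta^\star\in\Theta$.*

*(i) If $\widetilde\Sigma$ minimizes $\|\widetilde\Sigma-\widehat\Sigma\|_{(s)}$ subject to $\widetilde\Sigma\succeq I/4$, then*
$$\|\widehat\theta-\theta^\star\|_*\le C(\sigma+\mu R)\sqrt{\tfrac{s\log p}{n}}.$$

*(ii) Suppose that $\Sigma$ has at most $b$ non-zero entries per row and $n\ge Cb^2\log p$. If $\widetilde\Sigma=\widehat S$ (replaced by $I$ when $\widehat S\not\succeq I/4$), then*
$$\|\widehat\theta-\theta^\star\|_*\le C\Big(\sigma\sqrt s+\mu R\big(\sqrt s+\min\{s,b\}\big)\Big)\sqrt{\tfrac{\log p}{n}}.$$

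Theorems 1 and 2(i) match up to constants when $s\ge\log p$ and $\sigma\sqrt{s\log p/n}\le R$. A surrogate can then attain the LASSO rate exactly when $\mu\lesssim\sigma/R$. For $s<\log p$, a gap of at most $\sqrt{\log p}$ remains.

With $\mu=1/4$, part (ii) concerns the estimator of [LKLC18] with a different $\lambda$. That estimator is therefore optimal among surrogates of constant curvature when $b\le\sqrt s$.

Theorem 1 is false for general convex penalties. Suppose the quadratic form of $Q=\widehat\Sigma-\mu I$ is non-negative on $2s$-sparse vectors, and take
$$S=\mu I,\qquad h(\theta)=\max_{u\in\Theta}\{u^\top Q\theta-\tfrac12u^\top Qu\}.$$
At $\theta^\star$ the maximum is attained by $u=\theta^\star$. Hence $Q\theta^\star\in\partial h(\theta^\star)$, and recovery is exact when $\sigma=0$.

**Confidence intervals.** Let $\mathcal C_b$ be the design class of [LKLC18], with its constants fixed. A matrix $\Sigma\in\mathcal C_b$ has eigenvalues in $[1/2,2]$, has at most $b$ non-zero entries per row, and satisfies $\Sigma_{jj}-\sum_{l\ne j}|\Sigma_{jl}|\ge1/2$ for all $j$.

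Their de-biased estimator $\widehat\theta^{\rm d}=\widehat\theta+\widehat S^{-1}(z-\widehat\Sigma\widehat\theta)$ obeys
$$\widehat\theta^{\rm d}-\theta^\star=\widehat S^{-1}\xi+\widehat S^{-1}(\widehat S-\widehat\Sigma)(\widehat\theta-\theta^\star).$$
The first term is Gaussian given $X$. On the event of Theorem 2(ii), $\widehat S$ is diagonally dominant with margin $1/4$. So the second term has $\ell_\infty$ norm at most $4\omega\|\widehat\theta-\theta^\star\|_1$ [Var75].

For bounded $\sigma$ and $R$, this is $o(n^{-1/2})$ once
$$n\gg s\,(s+\min\{s,b\}^2)\log^2p.$$
Over $\Theta$, the condition in [LKLC18] is $n\gg s^3\log^2p$. Our lower bounds concern $\widehat\theta$; we claim none for $\widehat\theta^{\rm d}$.

## 3 Polynomial time surrogates

The matrix in Theorem 2(i) is defined through exponentially many constraints. We show that no efficient construction can replace it, under the following standard assumption.

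**Planted clique hypothesis.** Fix $\eta\in(0,1/2)$. Consider $G(2n,1/2)$, with and without a clique planted on $\lfloor n^{1/2-\eta}\rfloor$ uniformly random vertices. For every randomized polynomial time test, the difference between the two acceptance probabilities tends to zero.

Algorithms read $X$ to polynomially many bits.

**Theorem 3.** *Fix rationals $\alpha\in(0,1)$, $\beta\in(0,1/2)$ and $\zeta>0$, and an integer $a\ge4$. Let $s=\lfloor n^\alpha\rfloor$, $b=\lfloor n^\beta\rfloor$ and $p=n^a$. Let $\mu=\mu_n\in(0,1]$ be rational and computable in time polynomial in $n$. Put*
$$r=\mu R\,\frac{\min\{s,b\}}{n^{1/2+\zeta}}.$$
*Under the planted clique hypothesis, no $\mu$-surrogate has both of the following properties:*

- *$S$ is computed in randomized polynomial time;*
- *for all large $n$ and all $\Sigma\in\mathcal C_b$, it is $r$-accurate at $X$ with probability at least $1-1/n$.*

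The penalty need not be computable, and $\sigma$ may be zero. Together with Theorem 1, this shows that every term in Theorem 2(ii) has the optimal exponent. For $b\ge s$ and constant $\mu$, so does (1).

Theorem 3 does not follow directly from the hardness of sparse PCA. An accurate $S$ must be close to $\widehat\Sigma$ in $\|\cdot\|_{(s)}$, but such a matrix need not reveal a sparse spike: $\widehat\Sigma$ itself is one.

The proof instead examines one off-diagonal entry of $S-\widehat\Sigma$. Positive definiteness forces the mean of this entry to respond to an isolated weak correlation between two features. Accuracy forbids that response when the two features belong to a large, equally correlated group. So the algorithm must behave differently in the two cases, and we amplify this difference into a clique test.

So far the worst signal could depend on $X$. For the $\ell_1$ penalty, signals fixed in advance suffice.

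**Corollary 1.** *Let the design be as in Theorem 2, let $h$ be of type (b), and suppose $\|S\|_{(s)}\le\Lambda$ for a constant $\Lambda$. Theorems 1 and 3 remain true, with constants depending on $\Lambda$, if accuracy is replaced by the requirement*
$$\mathbb P_{X,\epsilon}\big(\|\widehat\theta-\theta^\star\|_*\le r\big)\ge1-p^{-4}\qquad\text{for each fixed }\theta^\star\in\Theta.$$

## 4 Related work

**Lower bounds for penalized regression.** The first term of Theorem 1 is the usual minimax bound [RWY11]. Stronger bounds are known for restricted families of estimators. They cover separable penalties [ZWJ17], convex penalties [Bel18, CM22], the preconditioned LASSO [KKMR21], and the LASSO on ill-conditioned designs [PM24].

These works do not optimize over a replacement for the Hessian. In (2) the Hessian is an arbitrary function of the design, and the loss appears already for standard Gaussian designs. We know of no earlier bound, statistical or computational, on the cost of its curvature.

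**Restricted isometries.** Our trace inequality (8) is a variant of the argument behind the Welch bound. Lower bounds on restricted isometry constants of this kind are classical [FR13], and the elementary Lemma 3 may well be known. The proof of Theorem 2 is the standard LASSO argument, with the noise controlled through its largest entries as in [BLT18].

**Planted clique reductions.** Planted clique implies hardness of sparse PCA [BR13, GMZ17] and of certifying the restricted isometry property [WBP16]. A surrogate supplies neither a principal component nor a certificate.

We borrow the conversion of bits to Gaussians from [MW15], and random rotations from [BBH18, BB19]. Amplifying a small advantage by embedding in a larger random instance is an idea of Hirahara and Shimizu [HS24]. Noise and hypercontractivity are used for amplification by Nagda and Raghavendra [NR25]. The new steps are Lemmas 1 and 2, which extract a distinguishing statistic from any accurate surrogate.

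## Appendix A. Proofs

Write $B=S-\widehat\Sigma$, and let $E$ be $B$ with its diagonal set to zero.

Sort the entries of a vector $v$ by modulus and cut them into blocks of size $s$. The Euclidean norms of the blocks sum to at most $\|v\|_*$. Hence, for any vector $w$ and matrix $M$,
$$|\langle w,v\rangle|\le\|w\|_{(s)}\|v\|_*,\qquad \|Mv\|_{(s)}\le\|M\|_{(s)}\|v\|_*.\tag{4}$$
For $s$-sparse $v$, these hold with $\|v\|_2$ in place of $\|v\|_*$.

When the signal is $\theta$, put $\Delta=\widehat\theta-\theta$. The optimality condition for (2) is
$$g:=z-S\widehat\theta=-B\theta+\xi-S\Delta\ \in\ \partial h(\widehat\theta).\tag{5}$$
Since $h(-\widehat\theta)=h(\widehat\theta)$, the subgradient inequality gives $\langle g,\widehat\theta\rangle\ge0$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Suppose $\|\widehat\Sigma\|_{(s)}\le3$, and a surrogate is $r$-accurate at $X$ with $r\le cR$. Then*
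$$\max_jB_{jj}\le Cr/R,\qquad \|E\|_{(s)}\le Cr/R.$$

*Proof.* By Lemma 4(ii), $\sigma\sqrt{s\log p/n}\le Cr$. By Lemma 4(i), each $\theta\in\Theta$ therefore has a noise realization with $\|\Delta\|_*\le r$ and $\|\xi\|_{(s)}\le Cr$. Fix one for each $\theta$.

Let $s'=\lfloor s/2\rfloor$. An $s$-sparse unit vector splits into at most three $s'$-sparse pieces, whose norms sum to at most $\sqrt3$.

*Step 1: $S$ is bounded on sparse vectors.* Let $\Lambda=\|S\|_{(s)}$. As $S\succeq0$, some $\theta\in\Theta$ has $\|S^{1/2}\theta\|_2=R\sqrt\Lambda$. For this signal,
$$\widehat\theta^\top S\widehat\theta\le\langle z,\widehat\theta\rangle\le(3R+Cr)(2R+r)\le CR^2.$$
Also $\|S^{1/2}\Delta\|_2\le r\sqrt\Lambda$ by (4). Thus $R\sqrt\Lambda\le CR+r\sqrt\Lambda$, so $\Lambda\le C$. It follows that $\|B\|_{(s)}\le C$, and that for every $\theta\in\Theta$,
$$\|g+B\theta\|_{(s)}\le Cr,\qquad \|g\|_{(s)}\le CR.\tag{6}$$

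*Step 2: penalties of type (a).* For $\theta=Re_j$, we get from (4) and (6)
$$0\le\langle g,\widehat\theta\rangle=Rg_j+\langle g,\Delta\rangle\le-R^2B_{jj}+CRr.$$
This bounds the diagonal.

Let $J$ be a diagonal sign matrix, and put $F=B-JBJ$ and $f=\|F\|_{(s)}$. The average of $F$ over all $J$ is $E$, so it suffices to bound $f$. Choose $s'$-sparse unit vectors $u,v$ with $v^\top Fu\ge f/3$. Consider the two signals
$$\theta_1=Ru/2,\qquad \theta_2=J(\theta_1-12r\,v),$$
which both lie in $\Theta$.

Sign invariance gives $Jg_2\in\partial h(J\widehat\theta_2)$. Moreover,
$$Jg_2-g_1=F\theta_1+w,\qquad J\widehat\theta_2-\widehat\theta_1=-12r\,v+\Delta',$$
where $\|w\|_{(s)}\le Cr$ and $\|\Delta'\|_*\le2r$. By monotonicity of $\partial h$, these two vectors have a non-negative inner product. Therefore
$$0\le-12r\cdot\frac{Rf}{6}+2r\cdot\frac{Rf}{2}+Cr^2=-rRf+Cr^2,$$
and $f\le Cr/R$.

*Step 3: penalties of type (b).* Let $u$ be an $s'$-sparse unit vector. Choose disjoint sets $T_1\supseteq\operatorname{supp}u$ and $T_2$, each of size $s'$, and put $T=T_1\cup T_2$. Let $a_1,a_2$ be vectors supported on $T_1,T_2$ with entries $\pm1/\sqrt{s'}$, where the signs of $a_1$ agree with those of $u$. Consider the four signals
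$$\theta=\tfrac R3(a_1\pm a_2+tu),\qquad t\in\{0,1\}.$$

Every entry of $\theta$ on $T$ has modulus at least $R/(3\sqrt{s'})$. Thus $\widehat\theta_j\theta_j>0$ for all but $9s'r^2/R^2\le s'$ indices $j\in T$, and at these good indices $g_j=\lambda\operatorname{sign}\theta_j$. By (6), $\lambda\sqrt{s'}\le CR$.

On the remaining indices of $T$, the vector $g-\lambda\operatorname{sign}\theta$ has norm at most $2\lambda\cdot3\sqrt{s'}\,r/R\le Cr$. Using (6) again,
$$\big\|(B\theta)_T+\lambda\sqrt{s'}\,(a_1\pm a_2)\big\|_2\le Cr,\tag{7}$$
where $\lambda$ may differ among the four signals.

Subtract the cases $t=0$ and $t=1$. This shows that $R(Bu)_T$ is within $Cr$ of both the line through $a_1+a_2$ and the line through $a_1-a_2$. The lines are orthogonal, so $\|(Bu)_T\|_2\le Cr/R$. The same argument, on the same $T$, applies with $a_1$ or $a_2$ in place of $u$.

Now (7) gives $\lambda\sqrt{s'}\le Cr$ for each of the four signals. Hence $\|g\|_{(s)}\le\lambda\sqrt s\le Cr$, and $\|B\theta\|_{(s)}\le Cr$ by (6). Subtracting once more gives $\|Bu\|_{(s)}\le Cr/R$. So $\|B\|_{(s)}\le Cr/R$, which implies both claims. ∎

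We now prove the theorem. It suffices to prove the two terms separately, and the first is Lemma 4(ii).

For the second we may assume $r\le c\mu R$, so that $B_{jj}\le\mu/2$ for all $j$ by Lemma 1. Let $P$ be the projection onto the row space of $X$, of rank $q\le n\le p/2$. Since $\widehat\Sigma(I-P)=0$,
$$\mu(p-q)\le\langle S,I-P\rangle=\sum_jB_{jj}(1-P_{jj})-\langle E,P\rangle\le\tfrac\mu2(p-q)-\langle E,P\rangle.$$
Consequently
$$\langle E,P\rangle\le-\mu p/4.\tag{8}$$
As $\|P\|_F\le\sqrt n$, we obtain $\|E\|_F\ge\mu p/(4\sqrt n)$. Lemmas 1 and 3 then give
$$Cr/R\ \ge\ \|E\|_{(s)}\ \ge\ \frac\mu{16}\sqrt{\frac{s\ell}{n}},\qquad \ell\ge c\min\{s,\log p\}.\qquad∎$$

### A.2 Proof of Theorem 2

We work on the event of Lemma 4(iii), and first bound $\|B\|_{(s)}$.

In case (i), $\Sigma$ is feasible, so $\|B\|_{(s)}\le\delta:=C\mu\sqrt{s\log p/n}$.

In case (ii), $\widehat S-\Sigma$ vanishes wherever $\Sigma$ does, and its entries are at most $2\omega$ in modulus. Its operator norm is thus at most $2b\omega\le1/4$, so $\widehat S\succeq I/4$. Each of its $s\times s$ submatrices has absolute row and column sums at most $2\omega\min\{s,b\}$. Hence
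$$\|B\|_{(s)}\le\delta:=C\mu\big(\sqrt s+\min\{s,b\}\big)\sqrt{\log p/n}.$$

In both cases the conditions on $n$ give $\|S-\Sigma\|_{(s)}\le1/144$. Choose $\lambda$ so that $\lambda\sqrt s=2\delta R+C\sigma\sqrt{s\log p/n}$. Then $\|\xi-B\theta^\star\|_{(s)}\le\lambda\sqrt s/2$ for all $\theta^\star\in\Theta$. By convexity and sparsity,
$$\langle g,\Delta\rangle\ge\lambda\big(\|\widehat\theta\|_1-\|\theta^\star\|_1\big)\ge\lambda\|\Delta\|_1-2\lambda\sqrt s\|\Delta\|_2.$$
Combining this with (4) and (5),
$$\Delta^\top S\Delta+\tfrac12\lambda\|\Delta\|_1\le\tfrac52\lambda\sqrt s\|\Delta\|_2.$$
So $\|\Delta\|_*\le6\|\Delta\|_2$, and then $\Delta^\top S\Delta\ge(\frac12-\frac{36}{144})\|\Delta\|_2^2$. It follows that $\|\Delta\|_*\le60\lambda\sqrt s$. ∎

### A.3 Proof of Theorem 3

Suppose such a surrogate exists, and let $n$ be large. Put $k=\min\{s,b\}$, and fix a positive rational $\eta<\min\{\zeta/4,\ 1/2-\beta\}$. Define
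$$K=\lfloor n^{1/2-\eta}\rfloor,\qquad \rho_0=n^{-1/2-3\eta},\qquad \delta=\mu k\,n^{-1/2-4\eta},\qquad d=\lceil1/\eta\rceil.$$
Then $k\le K$, $r/R=o(\delta)$ and $\delta=o(\mu)$. By Lemma 4(iii), Lemma 1 and (8), for every $\Sigma\in\mathcal C_b$ the event
$$\mathcal G=\big\{\|E\|_{(s)}\le\delta,\ \ \langle E,P\rangle\le-\mu p/4\big\}$$
has probability at least $1-2/n$.

We symmetrize the algorithm by replacing $S(X)$ with $\Pi S(X\Pi)\Pi^\top$, where $\Pi$ is a uniformly random signed permutation matrix. The class $\mathcal C_b$ is invariant under this operation, so the bound on $\mathbb P(\mathcal G)$ is preserved.

Let $\bar E$ be $E/\delta$ with its entries clipped to $[-1,1]$. No clipping occurs on $\mathcal G$. Let $\psi(X)$ be the mean of $\bar E_{12}$ over the algorithm's randomness. Writing $X_j$ for the columns of $X$, the function $\psi$ is odd in $X_1$ and symmetric in $X_3,\dots,X_p$.

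#### A.3.1 A pair and a group give different means

Let $\mathbf 1_m$ be the indicator vector of the first $m$ coordinates. Define $\phi_m(\rho)=\mathbb E\psi(X)$ when $\Sigma=I+\rho\mathbf 1_m\mathbf 1_m^\top$.

**Lemma 2.** *For each $\tau\in[\rho_0/4,\rho_0]$ there is an $i\in\{1,\dots,d\}$ such that*
$$|\phi_m(i\tau/d)-\phi_2(i\tau/d)|\ge20/k\qquad\text{for all }m\in[k/4,k].$$

*Proof. The group.* For $m\in[k/4,k]$ and $0\le\rho\le\rho_0$, we have $\Sigma\in\mathcal C_b$, because $m\le b$ and $m\rho\to0$. On $\mathcal G$ we have $|\mathbf 1_m^\top\bar E\mathbf 1_m|\le m$, because $m\le s$. The $m(m-1)$ off-diagonal terms of this sum have the same mean. Thus
$$|\phi_m(\rho)|\le\frac1{m-1}+\frac2n\le\frac5k.\tag{9}$$

*The pair.* For $m=2$, the parameter $\rho$ affects only the vector $(X_1+X_2)/\sqrt2\sim\mathcal N(0,(1+2\rho)I_n)$. The score at $\rho=0$ is
$$\langle X_1,X_2\rangle+\tfrac12(\|X_1\|_2^2+\|X_2\|_2^2)-n.$$
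Let $\mathbb E_0$ denote expectation under $\Sigma=I$. Since $\psi$ is odd in $X_1$, we have $\phi_2(0)=0$ and
$$\phi_2'(0)=\mathbb E_0[\psi(X)\langle X_1,X_2\rangle]=\frac{\mathbb E_0\langle\bar E,X^\top X\rangle}{p(p-1)}.$$

Almost surely $X$ has rank $n$, so $\|X^\top X-pP\|_F=\|XX^\top-pI\|_F$. Also $\|\bar E\|_F\le p$. Hence, on $\mathcal G$,
$$\langle\bar E,X^\top X\rangle\le-\frac{\mu p^2}{4\delta}+p\,\|XX^\top-pI\|_F.$$
The last term has mean at most $p\sqrt{pn(n+1)}\le p^2$.

Off $\mathcal G$, bound the left side by $\sum_{j\ne l}|\langle X_j,X_l\rangle|$, which has $L^2$ norm at most $p^2\sqrt n$. By Cauchy–Schwarz this contributes at most $\sqrt2\,p^2$ to the mean. Since $\mu/\delta\to\infty$,
$$\phi_2'(0)\le-\mu/(8\delta).\tag{10}$$

*Interpolation.* The first $\rho$-derivative of the log density is a bounded multiple of a centered $\chi^2_n$ variable, so each of its fixed $L^t$ norms is $O(\sqrt n)$. The higher derivatives have $L^t$ norms $O(n)$. By the chain rule, Hölder's inequality and $|\psi|\le1$,
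$$|\phi_2^{(d+1)}|\le C_d\,n^{(d+1)/2}\quad\text{on }[0,\rho_0].$$
So on this interval $\phi_2$ differs from its degree $d$ Taylor polynomial $\pi$ by at most $C_d(\sqrt n\rho_0)^{d+1}\le C_dn^{-3}$.

As $\pi(0)=0$, Lagrange interpolation gives $\tau|\pi'(0)|\le C_d\max_{1\le i\le d}|\pi(i\tau/d)|$. With (10) and $\rho_0\mu/\delta=n^\eta/k$, we get
$$\max_i|\phi_2(i\tau/d)|\ge c_d\,n^\eta/k-C_dn^{-3}\ge25/k.$$
Together with (9), this proves the lemma. ∎

#### A.3.2 The test

For each $i\in\{1,\dots,d\}$ we define a random map from sign matrices $A\in\{\pm1\}^{n\times p}$ to designs. Let $\varphi$ be the standard normal density.

1. Draw $\chi\ge0$ with $\chi^2\sim\chi_n^2$, and set $\gamma=\min\{\chi,2\sqrt n\}\sqrt{i\rho_0/(dK)}$. Then $\gamma\le3n^{-\eta}$.
2. Let $f_+$ be the density of $\mathcal N(\gamma,1)$ conditioned to be at most $1/(2\gamma)$. Since $f_+/\varphi\le(1+o(1))e^{1/2}<2$, the function $f_-=2\varphi-f_+$ is also a density.
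3. Draw the entries $W_e\sim f_{A_e}$ independently. Output $X=OW$, where $O$ is a Haar orthogonal $n\times n$ matrix.

Let $\Psi_i(A)=\mathbb E\psi(X)$.

Suppose that $A$ equals $+1$ on $U\times\{1,\dots,m\}$ and has independent uniform signs elsewhere. A uniform sign produces an exactly standard normal entry of $W$. Removing the truncations in steps 1 and 2 costs at most $e^{-n^\eta}$ in total variation. After that, $W=\gamma\mathbf 1_U\mathbf 1_m^\top+G$ with $G$ standard Gaussian.

The vector $\chi\,O\mathbf 1_U/\sqrt{|U|}$ is standard Gaussian and independent of $OG$. So the rows of $X$ are i.i.d. $\mathcal N(0,I+(i\tau/d)\mathbf 1_m\mathbf 1_m^\top)$, where $\tau=\rho_0|U|/K$. Therefore
$$|\mathbb E\Psi_i(A)-\phi_m(i\tau/d)|\le2e^{-n^\eta}.\tag{11}$$

**Algorithm 1: planted clique test.** The input is a graph on $2n$ vertices.

1. Let $N=\lfloor nk/K\rfloor\le n$. Let $M\in\{\pm1\}^{n\times N}$ be the signed adjacency matrix between the first $n$ vertices and the next $N$.
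2. For each $i\le d$ and each ordered pair $j\ne l$ of columns, define two means of $\Psi_i(A)$. In both, the first two columns of $A$ are $M_j$ and $M_l$.
   - For $\Gamma_{ijl}$, the other columns are the rest of $M$, followed by $p-N$ uniform random columns.
   - For $\Gamma^0_{ijl}$, all other columns are uniform random.
3. Estimate each $D_{ijl}=\Gamma_{ijl}-\Gamma_{ijl}^0$ from $n^2$ independent simulations of $\bar E_{12}$ for each mean.
4. Accept if some estimate exceeds $2/k$ in modulus.

By Hoeffding's inequality, all the estimates are within $1/k$ of their targets with probability $1-o(1)$.

The test runs in polynomial time. All sampling can be done to polynomially many bits. The entries of $X$ have densities bounded by $\sqrt n$, so this changes the law of the rounded design by an exponentially small amount.

#### A.3.3 No clique

Fix $i,j,l$ and condition on $M_j,M_l$. Then $\Psi_i$ is a symmetric function of $p-2$ i.i.d. columns, bounded by one. The statistic $D_{ijl}$ is its centered conditional expectation given $N-2$ of these columns.

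In the Hoeffding decomposition, this conditioning retains a fraction $\binom{N-2}{t}/\binom{p-2}{t}\le n/p$ of the variance at each level $t\ge1$. Hence $\mathbb ED_{ijl}^2\le n/p$, and
$$\mathbb P\Big(\max_{i,j,l}|D_{ijl}|>1/k\Big)\le dn^2\cdot k^2n/p\le dk^2/n\to0.$$
So the test accepts with probability $o(1)$.

#### A.3.4 A clique of size $K$

Let $U$ and $V$ be the clique vertices among the rows and the columns of $M$. By Chebyshev's inequality, $|U|\in[K/4,K]$ and $m=|V|\in[k/4,k]$ with probability $1-o(1)$. Condition on such a clique.

Fix distinct $j,l\in V$, and take $i$ from Lemma 2 with $\tau=\rho_0|U|/K$. Write $D=D_{ijl}$. Applying (11) to $\Gamma_{ijl}$ with $m$ planted columns, and to $\Gamma^0_{ijl}$ with two, gives
$$|\mathbb ED|\ge19/k.\tag{12}$$

It remains to show that this mean is not due to a rare event. We regard $D$ as a function of the independent uniform signs of $M$ outside $U\times V$, and show that it is nearly a polynomial of degree $d$.

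Consider either of the two padded matrices $A$, and condition on $\gamma$. For a uniform entry $e$,
$$\mathbb E[A_e\mid W_e]=\kappa(W_e),\qquad \kappa=f_+/\varphi-1,\qquad \mathbb E\kappa=0,\qquad \mathbb E\kappa^2\le2\gamma^2.$$
The last bound holds because $\int f_+^2/\varphi\le e^{\gamma^2}(1+o(\gamma^2))$.

The Fourier coefficient of $\mathbb E[\psi(X)\mid A,\gamma]$ at a set $H$ of uniform entries is therefore
$$\mathbb E\Big[\psi(X)\prod_{e\in H}\kappa(W_e)\Big].$$
These products are orthogonal, with squared norms $(\mathbb E\kappa^2)^{|H|}$. By Bessel's inequality, the squared coefficients with $|H|>d$ sum to at most $(2\gamma^2)^{d+1}\le C_dn^{-2}$.

Averaging over $\gamma$ preserves this bound, and averaging over the padding only deletes coefficients. Thus $D=D_\le+D_>$, where $D_\le$ has degree at most $d$ and
$$\|D_>\|_{L^2}\le C_d/n,\qquad \|D_\le\|_{L^2}\ge|\mathbb ED|\ge19/k.$$

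Bonami's inequality [OD14, Chapter 9] states that $\mathbb Ef^4\le9^d(\mathbb Ef^2)^2$ for every polynomial $f$ of degree at most $d$ in uniform signs. With the Paley–Zygmund inequality, it gives
$$\mathbb P\big(|D_\le|\ge9/k\big)\ge\tfrac9{16}\,9^{-d}.$$
Also $\mathbb P(|D_>|>1/k)\le C_dk^2/n^2\to0$. So $|D|\ge8/k$, and the test accepts, with probability at least $9^{-d}/2$ for all large $n$. Since $d$ is a constant, this contradicts the planted clique hypothesis. ∎

### A.4 Proof of Corollary 1

The assumption $\|S\|_{(s)}\le\Lambda$ replaces Step 1 of Lemma 1. For a fixed $s$-sparse unit vector $u$, Step 3 derives $\|Bu\|_{(s)}\le Cr/R$ from accuracy at no more than 36 signals. These signals depend only on $u$.

The proofs of Theorems 1 and 3 need this bound only for three kinds of vector:

- the basis vectors, which control all entries of $B$;
- the net vectors of Lemma 3, of which there are at most $p^2$;
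- the spike direction of $\Sigma$, used in (9).

So $O(p^2)$ signals suffice, and none depends on $X$. Use a common noise vector for all of them. By a union bound, they are all estimated within $r$, and the event of Lemma 4(iii) holds, with probability at least $1-O(p^{-2})\ge1-1/n$.

Lemma 4(ii) also holds for this notion of accuracy. The rest of both proofs is unchanged. ∎

## Appendix B. Technical lemmas

### B.1 Lemma 3

**Lemma 3.** *Let $\ell=\min\{s,\lfloor\log_3(p/s)\rfloor\}$. Every $p\times p$ matrix $E$ satisfies*
$$\|E\|_F\le\frac{4p}{\sqrt{s\ell}}\,\|E\|_{(s)}.$$

*Proof.* Partition the columns into at most $2p/\ell$ groups of size at most $\ell$. For a group $T$, take a $1$-net of the unit sphere of $\mathbb R^T$ with at most $3^\ell\le p/s$ points.

Each row $x$ of $E_{\cdot T}$ has a net point $u$ with $\langle x,u\rangle\ge\|x\|_2/2$. Classify the rows by this point, and cut each class into blocks of at most $s$ rows. This gives at most $p/s+3^\ell\le2p/s$ blocks.

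A block with net point $u$ has squared Frobenius norm at most $4\|Eu\|_{(s)}^2\le4\|E\|_{(s)}^2$. Summing over blocks and groups proves the claim. ∎

### B.2 Lemma 4

The following facts are standard.

**Lemma 4.**

*(i) If $\|\widehat\Sigma\|_{(s)}\le3$, then $\|\xi\|_{(s)}\le C\sigma\sqrt{s\log p/n}$ with probability at least $1-p^{-5}$ over $\epsilon$.*

*(ii) If $\|\widehat\Sigma\|_{(s)}\le3$, every estimator that is $r$-accurate at $X$ has $r\ge c\min\{R,\sigma\sqrt{s\log p/n}\}$. The same holds for the designs of Theorem 2 when probability is taken jointly over $X$ and $\epsilon$.*

*(iii) For the designs of Theorem 2, the following hold together with probability at least $1-p^{-4}$:*
$$\|\widehat\Sigma-\Sigma\|_{(s)}\le C\sqrt{\tfrac{s\log p}n}\le1,\qquad \max_{j,l}|\widehat\Sigma_{jl}-\Sigma_{jl}|\le\omega,\qquad \|\xi\|_{(s)}\le C\sigma\sqrt{\tfrac{s\log p}n}.$$

*Proof.* Take a $1/4$-net of the unit sphere on each support of size $s$. This gives at most $(9p)^s$ points, and both sparse norms are at most twice their maxima over these points.

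For a net point $u$, the variable $\langle\xi,u\rangle$ is Gaussian with variance at most $3\sigma^2/n$. For two net points, $v^\top(\widehat\Sigma-\Sigma)u$ is an average of $n$ independent centered variables with bounded sub-exponential norm. The Gaussian tail bound, Bernstein's inequality and a union bound give (i) and (iii).

For (ii), the sparse Varshamov–Gilbert bound [RWY11] provides $\exp(cs\log p)$ unit $s$-sparse vectors at mutual distance at least $1/2$. Scale them by $t=c'\min\{R,\sigma\sqrt{s\log p/n}\}$. In either model, each resulting law has Kullback–Leibler divergence at most $3nt^2/(2\sigma^2)$ from the law at $\theta^\star=0$. For small $c'$, Fano's inequality shows that they cannot be identified with probability $3/4$. Hence $r\ge t/4$. ∎
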